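# When Random Butterfly Transforms of Constant Depth Can Replace Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers that replace pivoting by random butterfly transforms (RBTs) use a depth of about two, whereas Parker's theory requires depth $\log_2 n$. We analyze RBTs of any fixed depth on real matrices, with the random variables used in practice. In exact arithmetic, elimination succeeds with probability 1 if certain submatrices, called regions, meet explicit rank thresholds, and it always fails otherwise. If the ranks at an inverse-polynomial tolerance exceed these thresholds by a proportional margin, the growth factor is $n^{O(\log n)}$ with high probability. Without a margin, it can be exponential.

Random reordering supplies the margin. Suppose that $2^{d+8}$ divides $n$ and that the reordered matrix meets the depth-$d$ thresholds, at such a tolerance, with probability $p$. Then depth $d+8$ gives growth $n^{O(\log n)}$ with probability at least $p-o(1)$. For orthogonal matrices with entries $O(n^{-1/2})$, including the test matrix `orthog`, reordering and a large enough constant depth give polynomial growth with probability close to 1. Finally, padding with about $n/(2^d-1)$ rows of the identity makes depth $d$ succeed in exact arithmetic on every nonsingular matrix.

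## 1 Introduction

Row exchanges keep Gaussian elimination accurate, but they take a large share of its running time on parallel machines. The random butterfly transform of Parker and Lê [13] is a way to do without them. To solve $Ax=b$, one draws independent RBTs $U$ and $V$, factors
$$\widehat A=U^TAV$$
by Gaussian elimination with no pivoting (GENP), and returns $x=V\widehat A^{-1}U^Tb$. The outcome is governed by
$$\sigma_*(\widehat A)=\min_{1\le k\le n}\sigma_k\bigl(\widehat A[1{:}k,1{:}k]\bigr).$$
All pivots are nonzero exactly when $\sigma_*>0$, in which case $\widehat A$ is called strongly nonsingular. The growth factor $\rho$ is the largest entry met during elimination, relative to the largest entry of $\widehat A$. When $\|\widehat A\|=1$, the block inversion formulas give
$$\frac{\sigma_n(\widehat A)^2}{2n\,\sigma_*}\le\rho\le\frac{2n}{\sigma_*}.\tag{1}$$

Implementations stop the butterfly recursion after about two layers. This usually works but sometimes fails badly. Lindquist, Luszczek, and Dongarra [8] traced the failures in their experiments to large regions of low rank, and they proposed adding an unstructured reordering. Their observations raise two questions. Are low-rank regions the only obstruction to a shallow transform? And what does reordering achieve?

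We study these questions for every fixed depth $d$. Section 3 defines a deterministic number $\tau_d(A)$, which is small when some region aligned with the butterflies has too low a numerical rank. For $\|A\|=1$, we prove the following.

1. **The criterion.** GENP succeeds with probability 1 if $\tau_d(A)>0$. No transforms with the same sparsity and norm at most 1 can make $\sigma_*$ exceed $\tau_d(A)$ (Theorem 5).
2. **A margin gives stability.** If the regions have a proportional rank surplus at tolerance $\tau$, then $\sigma_*\ge(\tau/n)^{O(\log n)}$ with high probability. If thin regions also have full rank, the exponent is constant (Theorem 6).
3. **After reordering, eight more layers give the margin.** Let $2^{d+8}$ divide $n$. If the randomly reordered matrix has $\tau_d\ge\tau$ with probability $p$, then depth $d+8$ gives $\sigma_*\ge(\tau/n)^{O(\log n)}$ with probability at least $p-O(n^{-2})$ (Theorem 9).
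4. **Flat orthogonal matrices.** If $A$ is orthogonal with entries at most $\sqrt{\mu/n}$ in magnitude, then reordering and depth $2\log_2\mu+O(1)$ give polynomial growth with probability close to 1 (Theorem 12). This includes `orthog`, on which every fixed depth has exponential growth without reordering.
5. **Every matrix, after padding.** Padding by a fraction $O(2^{-d})$ removes the obstruction for every nonsingular matrix. The identity suffices in exact arithmetic. For $d\ge16$, a fixed orthogonal pad gives $\sigma_*\ge(\sigma_{\min}(A)/n)^{O(\log n)}$ with high probability (Theorem 13).

For $\tau\ge n^{-O(1)}$, the quasi-polynomial bounds have the same form as Wilkinson's bound for complete pivoting [19].

## 2 Previous Work

Parker [12] proved that RBTs of full depth make a nonsingular matrix strongly nonsingular with probability 1. Baboulin et al. [2] obtained a fast solver by truncating to depth two and using random variables close to 1. Donfack et al. [5] then found that depth two fails on the matrices `ris` and `orthog`.

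The closest work is that of Lindquist, Luszczek, and Dongarra [8]. They extended the transform and Parker's theorem to all matrix sizes, and they gave an example on which a truncated transform must fail. They also examined the numerical ranks behind the observed failures, and reported that the transform can reduce accuracy, as it does on `riemann`. We use their transform and their lemma on its minors. We know of no earlier general criterion or growth bound for RBTs of constant depth.

Growth bounds are available for dense multipliers. Pan and Zhao [11] treat Gaussian matrices, while Demmel, Grigori, and Rusciano [4] and Urschel [18] treat Haar orthogonal ones. Peca-Medlin and Trogdon [14] found the distribution of the growth factor for a class of full-depth butterflies applied to the identity. Modifying or enlarging a matrix to avoid pivoting has been studied by Pan and coauthors [10, 11].

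Our rank condition is of the type that appears in Edmonds's matroid intersection theorem [6, 9], which would also yield the exact-arithmetic part of Theorem 5. That theorem says nothing about singular values. Rudelson and Zeitouni [15] and Cook [3] bound smallest singular values under expansion conditions, but for matrices with independent entries. Here the whole matrix depends on only $O(n)$ random variables.

Two of our tools adapt familiar ideas. Lemma 2 uses the rank-one averaging of Aizenman and Molchanov [1], and it was suggested by Rump's work on cycle products [16]. Lemma 11 is a change of variables in the style of the Kac–Rice formula.

## 3 Shallow Transforms and Their Regions

Matrices are real, norms are Euclidean or spectral, and $n\ge2$. We write $[k]=\{1,\dots,k\}$. Singular values beyond the size of a matrix are zero. The letter $C$ denotes constants that depend only on the depth, and in Section 7 also on $\mu$.

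Put $g=2^d$ and choose a stride $m$ with $n/g\le m\le n$. For $1\le j\le d$, divide $[gm]$ into consecutive blocks of length $gm/2^{j-1}$. Pair each index in the first half of a block with the corresponding index in the second half. The matrix $O_j$ applies $2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to every pair contained in $[n]$ and fixes the other indices. An RBT of depth $d$ is
$$U=R_dO_d\cdots R_1O_1,$$
where the $R_j$ are diagonal with independent entries $\exp(r/20)$, and $r$ is uniform on $[-1,1]$.

This is the semi-Parker transform of [8], with each layer scaling its inputs as in Algorithm 1 there. Equation (3) of [8] puts the diagonal factors on the other side. Section 4 applies to that variant with $A$ replaced by $O_d^TAO_d$ and the depth reduced by one.

Note that $\|U\|,\|U^{-1}\|\le C$ and that $U^{-T}$ has the same law as $U$. We call the residue classes modulo $m$ in $[n]$ the *groups*. Each has at most $g$ elements, and $U$ is block diagonal on the groups, with independent blocks.

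Call a subspace $\mathcal X\subseteq\mathbb R^\ell$, with $\ell\le g$, *$\gamma$-generic* if $\|x_S\|\ge\gamma\|x\|$ for all $x\in\mathcal X$ and all sets $S$ of $\dim\mathcal X$ coordinates. By the CS decomposition, $\mathcal X^\perp$ is then $\gamma$-generic too. We use genericity through the following property.

**(G)** For each nonzero $x\in\mathcal X$, there is a linear map $W$ with $\|W\|\le2/\gamma$ such that $Wz-z\in\mathcal X$ for all $z$, and $Wz$ is supported where $|x_a|\ge\gamma\|x\|/\sqrt g$.

To see this, let $S$ index the $\dim\mathcal X$ smallest entries of $x$. Then subtract from $z$ the vector in $\mathcal X$ that agrees with $z$ on $S$.

**Lemma 1** (Cf. [12, Thm. 3] and [8, Lemma 2]). *The span of the first $\kappa$ columns of a block of $U$ is $\gamma$-generic with probability at least $1-C\gamma^{1/C}$. The same holds for the last $\kappa$ columns.*

*Proof.* We recall why every $\kappa\times\kappa$ minor in the first $\kappa$ columns is a nonzero polynomial. The proof is by induction on $d$. For blocks of size $2^d$, the claim is made for all cyclically consecutive columns.

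A block has the form $(U'\oplus U'')R_1O_1$. If its size is at most $2^{d-1}$, then $O_1$ acts trivially and the induction hypothesis applies. Otherwise, suppose that $\kappa''$ of the chosen rows belong to $U''$. The terms of the Cauchy–Binet expansion carry distinct monomials in $R_1$, so one nonzero term suffices. Reduce the chosen columns modulo $2^{d-1}$. Send the first $\kappa''$ of them to $U''$ and the rest to $U'$. The resulting minor of $O_1$ is a product of nonzero minors of order 1 or 2, and the other two minors are nonzero by induction.

These polynomials are affine in each variable, and there are finitely many for each $d$. If $f=xf_1+f_0$ with $f_1\not\equiv0$, then
$$\Pr(|f|\le\varepsilon)\le\Pr(|f_1|\le\sqrt\varepsilon)+C\sqrt\varepsilon.$$
Induction on the number of variables gives $\Pr(|f|\le\varepsilon)\le C\varepsilon^{1/C}$. Since $\|U\|\le C$, the first claim follows. The second holds because the last columns of a block of $U^{-T}$ span the orthogonal complement of the first columns of that block of $U$. ∎

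Let $\operatorname{rank}_\tau X$ count the singular values of $X$ that are at least $\tau$. Let $\operatorname{nul}_\tau X$ be the number of columns minus $\operatorname{rank}_\tau X$.

A *region* is a submatrix $A[I,J]$ in which $I$ and $J$ are unions of groups. Its *threshold* at step $k$ is
$$r_k(I,J)=|I\cap[k]|+|J\cap[k]|-k.$$
Define
$$\tau_d(A)=\min\bigl\{\sigma_r(A[I,J]):\ r=r_k(I,J)\ge1\bigr\},$$
where the minimum is over all steps and regions. We allow $d=0$, where the groups are single indices. Note that $\tau_d(A)\le\sigma_n(A)$. The inequality $\tau_d(A)\ge\tau$ says that
$$\operatorname{nul}_\tau A[I,J]\le|[k]\setminus I|+|J\setminus[k]|\qquad\text{for all }k\text{ and all regions.}\tag{2}$$

Inversion will let us treat the late steps like the early ones. For nonsingular $A$ with $\|A\|=1$, put $A'=\sigma_n(A)A^{-1}$. Then $\|A'\|=1$, $\sigma_n(A')=\sigma_n(A)$, and $A''=A$. For $0<\tau\le1$,
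$$\operatorname{nul}_{\tau\sigma_n(A)/2}A[I,J]\le\operatorname{nul}_\tau A'[J^c,I^c].\tag{3}$$
Indeed, let $v$ be supported on $J$ with $\|(Av)_I\|<\tau\sigma_n\|v\|/2$. Then $p=(Av)_{I^c}$ has norm at least $\sigma_n\|v\|/2$, and $A'[J^c,I^c]p=-A'[J^c,I](Av)_I$ has norm less than $\tau\|p\|$.

Moreover, $Z=\widehat A^{-1}$ is an RBT-transformed copy of $A^{-1}$. If $Z_{22}$ is its trailing block of order $n-k$, then
$$\bigl\|\widehat A[1{:}k,1{:}k]^{-1}\bigr\|\le\|Z\|+\|Z\|^2\|Z_{22}^{-1}\|.\tag{4}$$
By Lemma 1, our arguments apply equally with the order of the indices reversed. So the steps $k>n/2$ for $A$ reduce to the steps $k<n/2$ for the reversal of $A'$.

## 4 Stability of GENP after Shallow Preprocessing

Fix a step $k$. Let $U_k$ and $V_k$ be the first $k$ columns of the transforms, and let $M=U_k^TAV_k$. Groups disjoint from $[k]$ do not affect $M$, so we delete them while working on this step. A remaining group is *full* if it lies in $[k]$, and *active* otherwise. Let $q$ be the number of active groups.

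Each group has a row *node* and a column *node*. A *cut* $H=(E,F)$ consists of a set $E$ of active row nodes and a set $F$ of active column nodes. We write $\bar H$ for the other active nodes and put $\langle H\rangle=\min(|H|,|\bar H|)$.

The region of a cut has the rows $I$ outside $E$, and the columns $J$ in $F$ or in a full group. Given a tolerance $\tau\in(0,1]$, define
$$\begin{aligned}\nu(H)&=\operatorname{nul}_\tau A[I,J],&\beta(H)&=|[k]\setminus I|+|J\setminus[k]|,\\ \nu^*(H)&=\operatorname{nul}_\tau A[I,J]^T,&\beta^*(H)&=|I\setminus[k]|+|[k]\setminus J|.\end{aligned}$$
Each node of $H$ contributes between 1 and $g$ to $\beta$, and each node of $\bar H$ does the same to $\beta^*$. The *surplus* of the cut is
$$\Delta(H)=\operatorname{rank}_\tau A[I,J]-r_k(I,J)=\beta(H)-\nu(H)=\beta^*(H)-\nu^*(H).$$

We work in the direct sum of the row and column coordinate spaces, with the subspaces
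$$\mathcal A=\{(Av,v)\},\qquad\mathcal B=\ker U_k^T\oplus\operatorname{range}V_k.$$
The second splits over the nodes as $\bigoplus_c\mathcal B_c$, and
$$\beta(H)=\sum_{c\in H}\dim\mathcal B_c^\perp,\qquad\beta^*(H)=\sum_{c\in\bar H}\dim\mathcal B_c.$$
For a full group, $\mathcal B_c$ is zero at the row node and is the whole space at the column node.

When $M$ is nonsingular, $\mathcal A$ and $\mathcal B$ are complementary. Let $P$ be the projector onto $\mathcal A$ along $\mathcal B$, and let $Q=\mathrm{Id}-P$. With $G=V_kM^{-1}U_k^T$, we have $P(p,0)=(AGp,Gp)$. Hence
$$\|M^{-1}\|\le C\|P\|.\tag{5}$$
For a coordinate vector $\delta_b$, put $w=Q\delta_b$ and $\omega_c=\|w_c\|$. The first lemma says that $P$ carries little from nodes where $w$ is large to nodes where it is small.

**Lemma 2.** *Suppose that $M$ is nonsingular almost surely. With probability at least $1-n^{-3}$, for all $b$, all nodes $c,c'$, and all $z$ supported on $c$,*
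$$\omega_c\|(Pz)_{c'}\|\le n^C\omega_{c'}\|z\|.$$

*Proof.* Separating the factors $R_d$ of the two transforms gives $\mathcal B=D\mathcal B^0$. Here $D=\operatorname{diag}(\exp\theta_a)$, and the $\theta_a$ are uniform on $[-\frac1{20},\frac1{20}]$, independent of each other and of $\mathcal B^0$. By the Sherman–Morrison formula, multiplying $D_{aa}$ by $1+t$ changes $Q$ to
$$Q+\frac{t}{1+tQ_{aa}}P\delta_a\delta_a^TQ.$$
Thus each entry of $w$ is a ratio of affine functions of $D_{aa}$, and
$$\partial w/\partial\theta_a=w_aP\delta_a.\tag{6}$$

Unless such a ratio vanishes identically, its logarithmic derivative is bounded by the sum of the reciprocal distances to its zero and its pole. So, in either case, $|P_{a'a}w_a|\le K|w_{a'}|$ except with probability $C/K$.

Take $K=n^C$ and a union bound over $a,a',b$. By Lemma 1, we may also assume that every $\mathcal B_c$ is $n^{-C}$-generic. If $w_c\ne0$, apply (G) with $x=w_c$. Then $Pz=PWz$, and $Wz$ is supported where $|w_a|\ge n^{-C}\omega_c$. Summing the entrywise bounds gives the claim. ∎

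The *exterior* of a cut consists of the rows in $I$ and the columns outside $J$.

**Lemma 3.** *Let $\varepsilon=\tau/(3(1+\|A\|)^2)$.*

*(a) If every $y$ in a subspace of $\mathcal A$ has norm at most $\varepsilon\|y\|$ on the exterior of $H$, then the subspace has dimension at most $\nu(H)$.*

*(b) If $H\subseteq H'$ and $\sigma_{s+1}(P[\bar H',H])\le\varepsilon$, then*
$$\nu(H')\ge\beta(H)-s\qquad\text{and}\qquad\nu^*(H)\ge\beta^*(H')-s.$$

*Proof.* For (a), write $y=(Av,v)$, so that $\|y\|\le(1+\|A\|)\|v\|$. Then $\|v_J\|\ge\frac23\|v\|$, and
$$\|A[I,J]v_J\|\le\|(Av)_I\|+\|A\|\|v_{J^c}\|\le\tfrac\tau3\|v\|\le\tfrac\tau2\|v_J\|.$$

For (b), take $z\in\bigoplus_{c\in H}\mathcal B_c^\perp$ orthogonal to the top $s$ right singular vectors of $P[\bar H',H]$, and put $y=Pz$. Since $y-z\in\mathcal B$, we have $\|y\|\ge\|z\|$, and $y$ vanishes on the row nodes of full groups. Also $\|y_{\bar H'}\|\le\varepsilon\|z\|$. Part (a), applied to $H'$, gives the first inequality.

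Similarly, take $z\in\bigoplus_{c\in\bar H'}\mathcal B_c$ orthogonal to the top $s$ left singular vectors, and put $y=Q^Tz$. Then $y\in\mathcal A^\perp=\{(u,-A^Tu)\}$ and $y-z\in\mathcal B^\perp$. Hence $\|y\|\ge\|z\|$, and $y$ vanishes on the column nodes of full groups. Also $\|y_H\|\le\varepsilon\|z\|$. The calculation in (a), applied to $A[I,J]^T$, gives the second inequality. ∎

A *ladder of length $L$* is a chain of cuts $H_0\subseteq\dots\subseteq H_L$ such that
$$\nu(H_{j+1})>\beta(H_j)\quad\text{and}\quad\nu^*(H_j)\ge\beta^*(H_{j+1})\qquad(0\le j<L).$$
Whether a ladder exists does not depend on the random variables.

**Lemma 4.** *Let $\|A\|\le1$, and suppose that step $k$ has no ladder of length $L\ge1$. Then $M$ is nonsingular almost surely, and $\sigma_k(M)\ge(\tau/n^C)^L$ with probability at least $1-n^{-3}$.*

*Proof.* Assume first that $M$ is nonsingular almost surely, and work on the event of Lemma 2. For some $K=n^C\ge2$, every $z$ supported on nodes with $\omega_c\ge t$ satisfies
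$$\|(Pz)_{c'}\|\le K\|z\|\,\omega_{c'}/t\qquad\text{for all }c'.\tag{7}$$
Put $\Lambda=48nK^2/\tau$. Suppose that, for some $b$, a node $c^*$ has $\omega_{c^*}\ge\Lambda^L$. We show that the cuts
$$H_j=\{c\text{ active}:\ \omega_c\ge\Lambda^{L-j}\}$$
form a ladder.

Fix $j<L$ and put $t=\Lambda^{L-j}$. By (7), $\|P[\bar H_{j+1},H_j]\|\le nK/\Lambda$. So Lemma 3(b), with $s=0$, gives the condition on $\nu^*$.

The condition on $\nu$ is strict, and $w$ itself supplies the extra dimension. For $z\in\bigoplus_{c\in H_j}\mathcal B_c^\perp$ and $\xi\in\mathbb R$, let
$$y=P(z-\xi\delta_b/t)=Pz+\xi(w-\delta_b)/t\in\mathcal A.$$
Every node in the exterior of $H_{j+1}$ has $\omega_c<t/\Lambda$. So the norm of $y$ on that exterior is at most $nK(\|z\|+|\xi|)/\Lambda$.

Projecting $y$ onto $\mathcal B^\perp$, and restricting it to $c^*$, give respectively
$$\|y\|\ge\|z\|-|\xi|/t,\qquad\|y\|\ge|\xi|-K\|z\|-|\xi|/t.$$
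Add $K+1$ times the first inequality to the second. Since $t\ge2(K+2)$, we get $\|z\|+|\xi|\le4K\|y\|$. Thus the vectors $y$ form a space of dimension $\beta(H_j)+1$, with relative norm at most $\tau/12$ on the exterior. Lemma 3(a) gives $\nu(H_{j+1})>\beta(H_j)$.

This contradicts the hypothesis. Hence all entries of $Q$ are less than $\Lambda^L$ in magnitude, and (5) gives the bound.

For general $A$, consider $A_\eta=(A+\eta\,\mathrm{Id})/(1+\eta)$. When all the random diagonal entries equal 1, the transforms are equal and orthogonal. So the leading minor for $A_\eta$ is a nonzero polynomial for all small $\eta>0$. For small $\eta$, the matrix $A_\eta$ also has no ladder of length $L$ at tolerance $\tau/2$. Apply the bound to $A_\eta$ and let $\eta\to0$. Finally, $\det M$ is a polynomial that is nonzero with positive probability, so it is nonzero almost surely. ∎

**Theorem 5.** *(a) If $X$ and $Y$ are block diagonal on the groups, then*
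$$\sigma_*(X^TAY)\le\|X\|\|Y\|\,\tau_d(A).$$
*In particular, if $\tau_d(A)=0$, then no values of the random variables make $\widehat A$ strongly nonsingular.*

*(b) If $\|A\|=1$ and $\tau_d(A)>0$, then $\widehat A$ is strongly nonsingular with probability 1. Moreover, $\sigma_*(\widehat A)\ge(\tau_d(A)/n)^{Cm}$ with probability at least $1-n^{-2}$.*

*Proof.* For (a), let $r=r_k(I,J)\ge1$. The submatrix of $X^TAY$ with rows $I\cap[k]$ and columns $J\cap[k]$ factors through $A[I,J]$. It arises from the leading block of order $k$ by deleting $k-r$ rows and columns in total. Interlacing gives the inequality.

For (b), take $\tau=\tau_d(A)$. By (2), $\nu(H)\le\beta(H)$ for every cut. So consecutive cuts in a ladder are distinct, and no ladder has length $2m+1$. Apply Lemma 4 at each step. ∎

The exponent $Cm$ drops sharply when the thresholds are met with room to spare.

**Theorem 6.** *Let $\|A\|\le1$, $0<\alpha\le1$, and $\ell\ge0$. Suppose that, at step $k$ and tolerance $\tau$, every cut has $\Delta(H)\ge0$, and $\Delta(H)\ge\alpha\langle H\rangle$ whenever $\langle H\rangle\ge\ell$. Then each of the following holds with probability at least $1-n^{-3}$.*

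*(a) $\sigma_k(M)\ge(\tau/n)^{C(\ell+\alpha^{-1}\log n)}$.*

*(b) Suppose also that $\ell=0$, that $\nu(H)=0$ whenever $|H|\le\alpha q$, and that $\nu^*(H)=0$ whenever $|\bar H|\le\alpha q$. Then $\sigma_k(M)\ge(\tau/n)^{C/\alpha^2}$.*

*Proof.* In a ladder, $\beta(H_j)<\beta(H_{j+1})-\Delta(H_{j+1})$. Therefore
$$|H_{j+1}|-|H_j|>\Delta(H_{j+1})/g.\tag{8}$$
The sizes increase strictly, so at most $2\ell+2$ cuts have $\langle H_j\rangle\le\ell$. On reaching any other cut, either $|H_j|$ grows by a factor $1+\alpha/g$, or $|\bar H_j|$ shrinks by that factor. Hence $L\le C(\ell+\alpha^{-1}\log n)$.

For (b), let $L\ge3$. We have $\nu(H_1)>0$ and $\nu^*(H_{L-2})\ge\beta^*(H_{L-1})>0$. So $\langle H_j\rangle>\alpha q$ for $1\le j\le L-2$, and (8) gives $L\le2+2g/\alpha^2$. Both parts now follow from Lemma 4. ∎

## 5 Two Ways for a Shallow Transform to Fail

The first failure is a low-rank region. The matrix `orthog` has entries $\sqrt{2/(n+1)}\,\sin(\vartheta ab)$, where $\vartheta=\pi/(n+1)$. For large $n$, let $r=\lfloor n/(170g^4)\rfloor$ and $k=3g^2r$.

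The region on the first $k$ groups has threshold $k$ and consists of at most $g^2$ blocks. Each block is the imaginary part of a diagonal rescaling of $[\exp(\mathrm i\vartheta ab)]_{a,b\le k}$, or of a submatrix of it. Keeping $r$ terms of the Taylor series changes each entry by at most $(3\vartheta k^2/r)^r\le2^{-r}$ and leaves total rank at most $2g^2r<k$. Thus $\tau_d\le n2^{-r}$. By Theorem 5(a) and (1), every fixed depth gives breakdown or exponential growth.

The second failure has no low-rank region. Take $d=2$ and $n=4m$. Let $S$ be the lower shift matrix of order $m$, and put
$$A=\operatorname{diag}\bigl(\mathrm{Id}+S/2,\ -\mathrm{Id}+S/2,\ \mathrm{Id}+S/2,\ -\mathrm{Id}+S/2\bigr).$$
This matrix is diagonally dominant, and $\tau_2(A)\ge\sigma_*(A)\ge1/2$.

The leading block of $\widehat A$ of order $m$ is bidiagonal. Its diagonal entries have magnitude at most $\sinh(0.2)<0.202$, while its subdiagonal entries are at least $\exp(-0.2)/2>0.409$. If the block is nonsingular, the corner entry of its inverse therefore exceeds $2^m$ in magnitude. So $\sigma_*(\widehat A)\le2^{-n/4}$ for all values of the random variables.

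The standard transform can thus ruin a matrix that needed no pivoting. The example also shows that the exponent in Theorem 5(b) must grow almost linearly with $m$.

## 6 Recovering Stability by Reordering

To *reorder* a matrix is to apply independent, uniformly random permutations to its rows and columns.

We now assume $n\ge2m$ and consider steps $k\le n/2$. There are no full groups, and the active groups are the first $q=\min(k,m)$. Transposing $A$ turns a cut $H$ into a cut of size $|\bar H|$ with the same surplus, and it exchanges $(\nu,\beta)$ with $(\nu^*,\beta^*)$. So it suffices to study cuts with $|H|\le q$.

Write $e=|E|$ and $f=|F|$. A cut is *critical* if $e\le4f$ and $e+f\le q$. A matrix *expands* the cut if the corresponding region has numerical rank at least $2f$. For $1\le f\le q$, there are at most $(3q/f)^{5f}$ critical cuts with $|F|=f$. We also use the bound $(f/3q)^f\le1/(3q)$.

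**Lemma 7.** *Let $A$ be nonsingular with $\|A\|=1$, and let $H=(E,F)$ have $|H|\le q$. Suppose that $A$ expands $(E,F)$ at tolerance $\tau$ if that cut is critical. When $k>m$, suppose also that $A'$ expands $(F,E)$ at tolerance $\tau$ if that cut is critical. Then $\Delta(H)\ge|H|/3$ at tolerance $\tau\sigma_n(A)/2$.*

*Proof.* If $k\le m$, the threshold is $f-e$. The surplus is at least $e+f$ for a critical cut, and at least $e-f$ when $e>4f$.

Let $k>m$. Every group has $\kappa$ or $\kappa+1$ indices in $[k]$, where $\kappa\ge1$. If $f\le e$, the threshold is at most $(\kappa+1)f-\kappa e\le2f-e$. So the surplus is at least $e$ for a critical cut, and at least $e-2f$ when $e>4f$.

If $f>e$, then (3) gives
$$\Delta(H)\ge\operatorname{rank}_\tau A'[J^c,I^c]-\bigl(|I^c\setminus[k]|-|J\setminus[k]|\bigr).$$
Since $n-k\ge m$, the term in parentheses is at most $2e-f$. The previous case applies with $e$ and $f$ exchanged. All of these bounds are at least $|H|/3$. ∎

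**Lemma 8.** *Let $B$ have norm at most 1 and at most $n$ rows. Let its rows and its columns each be divided into $hq$ parts, where $h\ge256$. Suppose that any $i$ row parts and $j$ column parts form a submatrix with $\operatorname{rank}_\tau\ge i+j-hq$.*

*Merge the parts uniformly at random into $q$ groups of $h$ parts, independently for rows and columns. For each $f\ge1$, the probability that some critical cut with $|F|=f$ is not expanded at tolerance $\tau^2/n$ is at most $2^{-f}q^{-3}$.*

*Proof.* Fix a critical cut and condition on the columns. We reveal the groups of the row parts one at a time, and try to collect $4f$ rows of $B[:,J]$ outside $E$.

While at most $(h-4)f$ parts have been revealed, the unrevealed rows have $\operatorname{rank}_\tau\ge4f$. So, if fewer than $4f$ rows have been collected, some unrevealed row is at distance at least $\tau/\sqrt n$ from their span. Reveal its part, and collect the row unless the part belongs to $E$. The conditional probability of a rejection is at most
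$$p=\frac{he}{hq-4f}\le\min\Bigl(\frac56,\frac{5f}q\Bigr).$$

If we collect $4f$ rows, their singular values are at most 1 and have product at least $(\tau/\sqrt n)^{4f}$. So the $2f$th is at least $\tau^2/n$.

Otherwise, there are at least $(h-8)f$ rejections among the first $(h-4)f$ trials. This has probability at most $(3h/4)^{4f}p^{(h-8)f}$. The union bound over critical cuts is at most
$$\Bigl[(3h/4)^4\,15^8\,(5/6)^{h-16}\,(f/3q)^3\Bigr]^f.$$
The product of the first three factors is less than $1/2$ for all $h\ge256$. ∎

**Theorem 9.** *Let $d_0\ge0$ and $d=d_0+8$. Let $2^d$ divide $n$, and use the strides $n/2^{d_0}$ and $n/2^d$ at the two depths. Let $\widetilde A$ be a random reordering of a matrix of norm 1, let $0<\tau\le1$, and let $U,V$ be RBTs of depth $d$. Then*
$$\Pr\Bigl[\sigma_*(U^T\widetilde AV)\ge(\tau/n)^{C\log n}\Bigr]\ \ge\ \Pr\bigl[\tau_{d_0}(\widetilde A)\ge\tau\bigr]-Cn^{-2}.$$

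*Proof.* We may assume $\sigma_n(\widetilde A)\ge\tau$, since otherwise the right side is negative. Put $h=256$ and call the groups of depth $d_0$ parts.

A fixed permutation does not change the law of $\widetilde A$. So we can couple two copies $A_0$ and $A_1$ so that group $i$ of $A_1$ consists of parts $(i-1)h+1,\dots,ih$ of $A_0$. We show that $\tau_{d_0}(A_0)\ge\tau$ implies the bound for $A_1$, outside an event of probability $Cn^{-2}$.

First let $k=q\le m$. The thresholds for $A_0$ at step $hq$ imply that its first $hq$ parts satisfy the hypothesis of Lemma 8. That hypothesis is invariant under shuffling those row parts or column parts. So, conditioned on it, the merging is uniform.

The hypothesis gives $\Delta(H)\ge0$ for all cuts, since the rank is at least $\max(0,h(f-e))$. Apply Lemma 8 to the matrix and its transpose. Except with probability $Cn^{-3}$, both expand all critical cuts with $f\ge3\log_2n$. A critical cut has $f\ge|H|/5$. So Lemma 7 gives
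$$\Delta(H)\ge\langle H\rangle/3\qquad\text{whenever }\langle H\rangle\ge15\log_2n,$$
at tolerance $\tau^3/(2n)$.

Next let $m<k\le n/2$. Apply Lemma 8 to $A_1$, $A_1'$, and their transposes, with single indices as parts, $h=g$, and $q=m$. Its hypothesis follows from $\sigma_n\ge\tau$ by interlacing. Except with probability $Cn^{-3}$, all critical cuts are expanded. Lemma 7 then gives $\Delta(H)\ge\langle H\rangle/3$ for all cuts.

Theorem 6(a) now covers every $k\le n/2$.

Finally, the right side of (2) is unchanged when $(I,J,[k])$ is replaced by $(J^c,I^c,[k]^c)$. So, by (3), the reversal of $A_0'$ meets all thresholds at tolerance $\tau^2/2$. The last $q$ groups consist of the last $hq$ parts, so the same argument applies to this reversal. Inequality (4) covers the remaining steps. ∎

By Theorem 5(a), the event $\tau_{d_0}(\widetilde A)\ge\tau$ is necessary for any transforms of norm at most 1, block diagonal on the groups of depth $d_0$, to achieve $\sigma_*\ge\tau$. This is so even if they are chosen after seeing $\widetilde A$. Within this class, and allowing a quasi-polynomial loss, the standard random transform needs at most eight more layers than the best one.

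## 7 Polynomial Growth for Flat Orthogonal Matrices

Call an orthogonal matrix *$\mu$-flat* if its squared entries are at most $\mu/n$. Normalized Hadamard matrices have $\mu=1$, and `orthog` has $\mu=2$.

In this section, $A$ is a random reordering of a $\mu$-flat matrix. We assume $(g-1)m\le n\le gm$, which holds for $m=\lceil n/g\rceil$ once $n\ge g^2$. Let $N$ be the number of indices in the first $q$ groups. Let $B_q$ be $\sqrt{n/N}$ times the submatrix of $A$ on those groups.

**Lemma 10.** *Let $g\ge5000\mu^2$. With probability at least $1-\exp(-g/(25\mu^2))$, every $B_q$ expands all of its critical cuts at tolerance $\tau_0=1/(14\sqrt\mu)$.*

*Proof.* Fix $q$ and a critical cut with $f\ge1$. Then $|I|\ge gq/6$. The columns $a_j$ of $\sqrt{n/|I|}\,A[I,:]$ satisfy
$$\|a_j\|^2\le\mu,\qquad\frac1n\sum_ja_ja_j^T=\frac{\mathrm{Id}}{|I|}.$$

Call a column short if $\|a_j\|^2<1/2$. By Hoeffding's inequality for sampling without replacement [7], each column is short with probability at most $\exp(-|I|/(2\mu^2))$. By Markov's inequality, the fraction of short columns is at most
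$$\exp(-|I|/(4\mu^2))\le4\mu^2/|I|,$$
except with probability $\exp(-gq/(24\mu^2))$. Condition on a row permutation for which this holds.

Reveal up to $gf/2$ columns of $J$, one at a time. Collect a column if it is not short and its projection onto the span of the collected columns has squared norm at most $1/4$. Stop when $4f$ have been collected. At least $n/3$ columns are always unrevealed, so the conditional probability of a rejection is at most
$$p=\frac{3(4\mu^2+16f)}{|I|}\le\frac f{12q}.$$
Failing to collect $4f$ columns requires at least $gf/4$ rejections. This has probability at most $2^{gf/2}p^{gf/4}\le(f/3q)^{gf/4}$.

If we succeed, the product of the singular values of the collected columns is at least $2^{-4f}$. Their squares sum to at most $4f\mu$, so the largest $2f$ have product at most $(2\mu)^f$. Hence the $2f$th is at least $(32\mu)^{-1/2}$. Multiplying by $\sqrt{|I|/N}\ge6^{-1/2}$ shows that the cut is expanded.

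The total probability of failure is at most
$$\sum_{q\ge1}\Bigl(2^q\exp\bigl(-gq/(24\mu^2)\bigr)+q(3q)^{5-g/4}\Bigr)\le\exp\bigl(-g/(25\mu^2)\bigr).\qquad∎$$

Lemma 2 loses a power of $n$ at every cut of a ladder. The next lemma shows that the loss is much smaller if we may discard some singular values. We use the notation of Section 4, at a step with no full groups. Let $H(t)$ be the cut $\{c:\omega_c\ge t\}$.

**Lemma 11.** *Fix a matrix for which $M$ is nonsingular almost surely. Fix $b$, $t>0$, $\Lambda\ge1$, and an integer $1\le s\le q$. With probability at least $1-n^{-6}$,*
$$\sigma_s\bigl(P[\bar H(t),H(\Lambda t)]\bigr)\le(2q/s)^C\,n^{C/s}/\Lambda.$$

*Proof.* Put $r=\lceil s/2\rceil$, and let $S$ and $T$ be sets of $r$ coordinates. Condition on everything except $\theta_S$. By (6), the map $\theta_S\mapsto w_T$ has Jacobian determinant
$$\mathcal J=\det P[T,S]\prod_{a\in S}w_a.$$

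This map is injective on the set where $\mathcal J\ne0$. Indeed, let $D$ and $D'$ differ only on $S$, with corresponding vectors $w$ and $w'$. Then $w'-w\in\mathcal A$ and $DD'^{-1}w'\in\mathcal B$. So
$$w'-w=Pw'=Pz,\qquad z=(\mathrm{Id}-DD'^{-1})w',$$
and $z$ is supported on $S$. If $w'_T=w_T$, then $z=0$ because $P[T,S]$ is nonsingular. Hence $w'=w$. Since $w$ has no zero on $S$, it follows that $D'=D$.

The density of $\theta_S$ is $10^r$. A change of variables therefore gives
$$\mathbb E\bigl[\,|\mathcal J|\ \mathbf 1\{\|w_T\|_\infty\le t\}\bigr]\le(20t)^r.$$
There are at most $(6gq/r)^{2r}$ pairs $(S,T)$. Except with probability $n^{-7}$, every pair with $\|w_T\|_\infty\le t$ thus satisfies $|\mathcal J|\le n^7(Cq^2t/r^2)^r$.

Let $S_u$ be the set of coordinates with $|w_a|\ge u$. The sum of the squared minors of order $r$ of a matrix is at least $\sigma_r^{2r}$. So, for all $u>0$,
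$$\sigma_r\bigl(P[\bar H(t),S_u]\bigr)\le C(q/r)^3n^{7/r}\,t/u.\tag{9}$$

Next put $j=\lceil s/(2g)\rceil$. By Lemma 1 and independence, the probability that at least $j$ of the spaces $\mathcal B_c$ fail to be $\gamma$-generic is at most $\binom{2q}j(C\gamma^{1/C})^j$. This is at most $n^{-7}$ for a choice of $\gamma$ with $1/\gamma\le(2q/s)^Cn^{C/s}$.

On the generic nodes of $H(\Lambda t)$, use (G) with $x=w_c$. It expresses the corresponding columns of $P[\bar H(t),:]$ as the matrix in (9), with $u=\gamma\Lambda t/\sqrt g$, times a matrix of norm at most $2/\gamma$. The other nodes contribute at most $g(j-1)\le s-r$ columns. Interlacing completes the proof. ∎

**Theorem 12.** *Let $A$ be a random reordering of a $\mu$-flat orthogonal matrix. Let $g=2^d\ge5000\mu^2$ and $(g-1)m\le n\le gm$. With probability at least*
$$1-4\exp\bigl(-g/(25\mu^2)\bigr)-Cn^{-2},$$
*we have $\sigma_*(\widehat A)\ge n^{-C}$, and the growth factor of GENP on $\widehat A$ is at most $n^C$. Here $C$ depends only on $d$ and $\mu$.*

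*Proof.* The reversal of $A'=A^T$ is also a reordered $\mu$-flat matrix. So, by (4), it suffices to treat $k\le n/2$ and double the probability of failure. We first collect three properties of $B=B_q$ and its transpose. Ranks refer to $B$ at tolerance $\tau_0/2$.

First, apply Lemma 10 to $A$ and $A^T$. Lemma 7 then gives
$$\Delta(H)\ge\langle H\rangle/3\qquad\text{for every cut.}\tag{10}$$
In particular, $M$ is nonsingular almost surely, by Lemma 4.

Second, $BB^T$ is a sum of $N$ positive semidefinite matrices of norm at most $\mu$, sampled without replacement. Given the rows, its mean is the identity. For such a sum, the matrix Chernoff bound [17, Thm. 2.2] gives $\Pr(\|BB^T\|\ge u)\le N(3/u)^{u/\mu}$ for $u\ge1$. So $\|B\|^2\le C\log n$ for all $q$, except with probability $n^{-2}$.

Third, by Hoeffding's inequality, all entries of $B^TB-\mathrm{Id}$ and $BB^T-\mathrm{Id}$ have magnitude at most $\mu\sqrt{12\log n/N}$. This holds for all $q$, except with probability $Cn^{-3}$. For a cut $H$, write
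$$B[I,J]^TB[I,J]=\mathrm{Id}+(B^TB-\mathrm{Id})[J,J]-B[I^c,J]^TB[I^c,J].$$
The middle term has squared Frobenius norm at most $C|H|^2\log n/q$. The subtracted term has trace at most $C|H|^2/q$. Counting the eigenvalues of each that exceed $1/4$ in magnitude gives
$$\nu(H)\le\frac{C|H|^2\log n}q,\qquad\text{and likewise}\qquad\nu^*(H)\le\frac{C|\bar H|^2\log n}q.\tag{11}$$

Fix a reordering with these properties. Apply the construction of Section 4 to $B$, and fix $b$. For $1\le s\le q$, put
$$\Lambda_s=(2q/s)^Cn^{C/s}\log n,$$
with $C$ large. Fix $t$, and write $H=H(\Lambda_st)$ and $H'=H(t)$. Apply Lemma 11 with $\lceil s/6\rceil$ in place of $s$, followed by Lemma 3(b). Except with probability $n^{-6}$,
$$\nu(H')\ge\beta(H)-s/6,\qquad\nu^*(H)\ge\beta^*(H')-s/6.\tag{12}$$

Suppose that $|H|\ge s$ and $|H'|\le q$. Combining (10) and (12) gives
$$g(|H'|-|H|)\ge|H'|/3-s/6\ge s/6.$$
Combining (11) and (12) gives $C|H'|^2\log n/q\ge5s/6$. Define
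$$\phi(s)=\min\Bigl\{q+1,\ \Bigl\lceil\max\Bigl(\bigl(1+\tfrac1{6g}\bigr)s,\ \sqrt{\tfrac{sq}{C\log n}}\Bigr)\Bigr\rceil\Bigr\}.$$
We have proved the first of the following implications. The starred inequalities prove the second in the same way.
$$|H(\Lambda_st)|\ge s\ \Rightarrow\ |H(t)|\ge\phi(s),\qquad|\bar H(t)|\ge s\ \Rightarrow\ |\bar H(\Lambda_st)|\ge\phi(s).\tag{13}$$

Let $s_0=1$ and $s_{j+1}=\phi(s_j)$, stopping at $s_L=q+1$. Before the last step, the sequence grows at least geometrically, so $\sum_{j<L}1/s_j\le C$. It also satisfies
$$\log(2q/s_{j+1})\le\tfrac12\log(2q/s_j)+C\log\log n.$$
Thus it reaches $q/(\log n)^C$ within $C\log\log n$ steps, and geometric growth finishes within $C\log\log n$ more. It follows that
$$\sum_{j<L}\log(2q/s_j)\le2\log(2q)+C(\log\log n)^2.$$
Therefore $\Theta=\prod_{j<L}\Lambda_{s_j}\le n^C$.

Apply Lemma 2 with $z=\delta_b$, where both $c$ and $c'$ are the node containing $b$. It shows that this node has $\omega_c<t_0$ for a fixed $t_0=n^C$. So $|\bar H(t_0)|\ge1$, and iterating the second implication in (13) gives $|\bar H(\Theta t_0)|>q$.

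If some node had $\omega_c\ge\Theta^2t_0$, the first implication would give $|H(\Theta t_0)|>q$ as well. This is impossible, because there are only $2q$ nodes. Hence all entries of $w$ are at most $n^C$ in magnitude.

For each pair $(k,b)$, we used Lemma 11 at no more than $2q\le n$ deterministic values of $t$. A union bound over $k$ and $b$ costs $Cn^{-2}$. The theorem follows from (5) and (1). ∎

## 8 Padding Instead of Reordering

Reordering cannot help every matrix. It turns the identity into a random permutation matrix, whose region on the first group is zero with probability at least $1-g^2/n$. Padding, by contrast, applies to all nonsingular matrices and moves none of their entries.

**Theorem 13.** *Let $A$ be nonsingular of order $n_0$, with $\|A\|=1$. Apply RBTs of depth $d\ge1$ and stride $m$ to a padded matrix of order $n=gm$.*

*(a) If $n_0\le(g-1)m$ and the padded matrix is $A\oplus\mathrm{Id}$, then the result is strongly nonsingular with probability 1. No pad of order less than $\lfloor n_0/(2g)\rfloor$ achieves this for every $A$.*

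*(b) Let $d\ge16$. There is an orthogonal matrix $W$ of order $2^{15}m$, independent of $A$, with the following property. If $n_0\le(g-2^{15})m$ and the padded matrix is $A\oplus\mathrm{Id}\oplus W$, then*
$$\sigma_*\ge\bigl(\sigma_{n_0}(A)/n\bigr)^{C\log n}$$
*with probability at least $1-n^{-2}$.*

*Proof.* In both parts, absorb enough of the identity into $A$ to make the bound on $n_0$ an equality.

For (a), consider a region with row groups $\mathcal I$ and column groups $\mathcal J$. By interlacing, its rank is at least
$$(g-1)\max(0,|\mathcal I|+|\mathcal J|-m)+|\mathcal I\cap\mathcal J|,$$
where the second term comes from the pad. Write $k=\kappa m+j$ with $0\le\kappa\le g-1$ and $0\le j\le m$. The threshold is
$$\kappa(|\mathcal I|+|\mathcal J|-m)+\bigl(|\mathcal I\cap[j]|+|\mathcal J\cap[j]|-j\bigr),$$
which is no larger. So Theorem 5(b) applies.

Conversely, let $k=\lfloor n_0/(2g)\rfloor$. The first $k$ groups contain at most $n_0/2$ indices of $A$, so some permutation matrix vanishes on the corresponding principal submatrix. For that matrix, the region on these groups has threshold $k$, and its rank is at most the order of the pad.

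For (b), apply Lemma 10 to `orthog`, with $\mu=2$ and groups of size $2^{15}$. It gives a reordering $W$ such that $W$, $W^T$, and their reversals expand all critical cuts at tolerance $\tau_0/\sqrt n$.

Every region of the padded matrix contains the corresponding region of $W$. Every region of its normalized inverse contains the corresponding region of $\sigma_{n_0}(A)W^T$. Lemma 7 therefore gives $\Delta(H)\ge\langle H\rangle/3$ at tolerance $\sigma_{n_0}(A)^2/n^C$, both for the padded matrix and for the reversal of its normalized inverse. Apply Theorem 6(a) and (4). ∎

## 9 Conclusions

The diagnosis in [8] is exact in the absence of rounding: a shallow RBT fails precisely when a region falls below its rank threshold. For element growth there is a second obstruction, a long ladder of regions that barely meet their thresholds. After reordering, eight additional layers reduce ladders to logarithmic length. For flat orthogonal matrices, reordering and a large constant depth remove both obstructions and leave polynomial growth.

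The results have three limitations. First, the constants are far from practical. Theorem 12 needs depth 15 for `orthog`, and we have not estimated its exponent. At depth two, our guarantees are Theorems 5, 6, and 13(a). Second, the bounds in Theorems 9 and 13(b) are quasi-polynomial and depend on the conditioning of $A$. We do not know the best exponent in Theorem 9. Third, the comparison in that theorem is with transforms that are block diagonal on butterfly groups, and it does not cover arbitrary networks of the same depth.

## References

1. M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157 (1993).
2. M. Baboulin, J. Dongarra, J. Herrmann, and S. Tomov. Accelerating linear system solutions using randomization techniques. *ACM Trans. Math. Softw.* 39 (2013).
3. N. Cook. Lower bounds for the smallest singular value of structured random matrices. *Ann. Probab.* 46 (2018).
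4. J. Demmel, L. Grigori, and A. Rusciano. An improved analysis and unified perspective on deterministic and randomized low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 44 (2023).
5. S. Donfack, J. Dongarra, M. Faverge, M. Gates, J. Kurzak, P. Luszczek, and I. Yamazaki. A survey of recent developments in parallel implementations of Gaussian elimination. *Concurrency Computat. Pract. Exper.* 27 (2015).
6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963).
8. N. Lindquist, P. Luszczek, and J. Dongarra. Generalizing random butterfly transforms to arbitrary matrix sizes. arXiv preprint, December 2023.
9. K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.
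10. V. Y. Pan, G. Qian, and A.-L. Zheng. Randomized preprocessing versus pivoting. *Linear Algebra Appl.* 438 (2013).
11. V. Y. Pan and L. Zhao. Numerically safe Gaussian elimination with no pivoting. *Linear Algebra Appl.* 527 (2017).
12. D. S. Parker. Random butterfly transformations with applications in computational linear algebra. Technical report, UCLA, 1995.
13. D. S. Parker and D. Lê. How to eliminate pivoting from Gaussian elimination by randomizing instead. Technical report, UCLA, 1995.
14. J. Peca-Medlin and T. Trogdon. Growth factors of random butterfly matrices and the stability of avoiding pivoting. *SIAM J. Matrix Anal. Appl.* 44 (2023).
15. M. Rudelson and O. Zeitouni. Singular values of Gaussian matrices and permanent estimators. *Random Structures Algorithms* 48 (2016).
16. S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.* 266 (1997).
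17. J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3 (2011).
18. J. Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.
19. J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM* 8 (1961).
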